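# Regret Analysis of Black-Box Policies in Continuous-Time Linear-Quadratic Systems: The Price of Stabilization Is Polynomial in the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the control of an unknown stochastic linear system from one trajectory, when no stabilizing feedback is given. In discrete time, every policy has worst-case regret exponential in the dimension $d$. We prove that in continuous time the price is $d^{\Theta(\tau)}$, where $\tau$ is the settling time achievable with knowledge of the system. The upper bound is attained by a policy built from least squares and Riccati equations. It needs neither controllability nor a limit on the number of unstable modes, and its regret grows as the square root of time, uniformly over all horizons. The lower bound holds for all policies, with no restriction on input amplitude or bandwidth. It also shows that no regret bound can be polynomial in the dimension and the stability parameters jointly.

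## I. Introduction

A linear stochastic differential equation with a quadratic cost is the basic model for reinforcement learning in continuous time. When the plant is unknown and unstable, a policy must find a stabilizing feedback while the state is growing. This work determines how the cost of doing so depends on the dimension.

In *discrete time*, square-root regret is well understood [3], [4]. Without an initial stabilizer, the known bounds contain a term exponential in the dimension [3], [5], [6]. Chen and Hazan [5] proved that this term is unavoidable, even for plants of bounded norm that can be brought to rest in one step. Under spectral assumptions, the dimension in the exponent can be replaced, up to logarithms, by the number of unstable modes [7].

In *continuous time*, the classical guarantees are asymptotic [8]. Our starting point is the bound $\mathcal O(d^2\sqrt T\log T)$ of Faradonbeh [1]; see also [2]. That analysis assumes that the closed loop remains stable, and it leaves time-uniform bounds as an open problem. Scalar plants without a stabilizer are treated in [9]. The closest work is [10], which gives finite-time stabilization and regret guarantees without an initial stabilizer. It assumes a lower bound on the unit-time controllability Gramian. The least eigenvalue of this Gramian is zero for uncontrollable plants. For plants of bounded norm, it decays faster than exponentially in the ratio of states to inputs.

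It has therefore been unclear whether exponential cost is inherent in learning to control a stabilizable plant. A continuous-time policy can experiment arbitrarily fast. However, the plant filters out fast inputs, and a short experiment leaves much of the dynamics unidentified.

We resolve this question. For $p$ states, $q$ inputs, $d=p+q$, and settling time $\tau$, Algorithm 1 has regret
$$\widetilde{\mathcal O}\big(q\sqrt{dT}\big)+p\,q^{\mathcal O(\tau)}\qquad\text{for all }T,$$
up to factors that depend only on the stability parameters and the confidence level. Conversely, every policy has regret $q^{\Omega(\tau)}$ on some plant of the same class. The square-root term is also necessary when $q\le p$. Finally, the exponential cost returns if the input is held constant over periods of a fixed length. To our knowledge, these are the first matching bounds on the cost of stabilizing high-dimensional continuous-time plants.

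The upper bound has two main ingredients. The first $\mathcal O(\tau)$ Markov parameters can be measured in less than unit time with polynomial energy. A single regularized Riccati equation then converts them into a stabilizing gain. For the lower bound, we show that an input of limited energy explores few directions after passing through a chain of low-pass filters.

Several ideas come from earlier work:

- Large identification pulses, and the use of rotation invariance in lower bounds, appear in [5].
- Fast probing appears in deterministic adaptive control [11].
- Our fictitious input resembles the extended regulator of [12].
- The analysis of the square-root term follows the approach of [4].
- Chains are used as hard instances in [13].
- Our volume estimate is modeled on the analysis of greedy bases in [14].

Section II formulates the problem, Section III describes the policy, and Section IV states the results. All proofs are in the appendices.

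## II. Problem Formulation: Reinforcement Learning without a Stabilizer

The state $x_t\in\mathbb R^p$ and the input $u_t\in\mathbb R^q$ obey
$$dx_t=(A_\star x_t+B_\star u_t)\,dt+C\,dW_t. \tag{1}$$
Here $W$ is a standard Brownian motion in $\mathbb R^p$, the initial state $x_0$ is deterministic, and $A_\star,B_\star,C$ are unknown. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ for the Frobenius norm.

Known positive definite cost matrices can be made identities by a change of coordinates, so the cost is
$$J_T=\int_0^T\big(|x_t|^2+|u_t|^2\big)\,dt .$$
A *policy* is a measurable non-anticipating function of the state path and of a random seed independent of $W$. We require only that (1) have a weak solution with locally square-integrable input.

We quantify stabilizability as in [6], [15]. Fix $0<\gamma\le1/8$ and $\kappa\ge1/\gamma$.

**Assumption 1.** We have $\|A_\star\|,\|B_\star\|\le1$, and some unknown matrix $K_\circ$ satisfies
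$$\|K_\circ\|\le\kappa,\qquad \big\|e^{(A_\star+B_\star K_\circ)t}\big\|\le\kappa e^{-\gamma t}\quad\text{for all }t\ge0 .$$

**Assumption 2.** We have $\kappa^{-1}I\preceq CC^\top\preceq I$.

Let $\mathcal S(p,q,\kappa,\gamma)$ be the class of these plants. After a choice of units, every stabilizable plant with full-rank noise belongs to such a class. The policy knows $\kappa$ and $\gamma$.

**Definition 1.** The *settling time* is $\tau=\gamma^{-1}\log\kappa$, the time at which the envelope in Assumption 1 reaches one.

Note that $8\log\kappa\le\tau\le\kappa^2$.

For a stabilizable pair $(A,B)$, let $P_{A,B}$ be the positive definite solution of
$$A^\top P+PA-PBB^\top P+I=0,$$
and put $K_{A,B}=-B^\top P_{A,B}$. This feedback is stabilizing and optimal, and $x^\top P_{A,B}\,x$ is the least infinite-horizon cost of the noiseless plant started at $x$ [16]. The Riccati equation gives
$$2x^\top P_{A,B}(Ax+Bu)=|u-K_{A,B}x|^2-|x|^2-|u|^2 . \tag{2}$$

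Write $P_\star,K_\star$ for these matrices at the true plant, and $D_\star=A_\star+B_\star K_\star$. Let $x^\star$ and $J^\star_T$ be the state and the cost under the feedback $K_\star$, with the same $x_0$ and $W$. As in [1], the regret is
$$\mathrm{Reg}(T)=J_T-J_T^\star .$$

## III. Fast-Probing Certainty Equivalent Policy: Algorithm and Intuition

The policy first probes all inputs before the plant has time to move appreciably. Let $\delta\in(0,1/5)$, and let $c_0$ be a sufficiently large absolute constant. Set
$$\epsilon=\kappa^{-c_0},\qquad n=\lceil28c_0\tau\rceil,\qquad \eta=e^{-n},\qquad h=\frac{\epsilon}{(n+1)(q+1)^2},$$
$$\rho=3|x_0|+6\sqrt{p+\log(1/\delta)},\qquad M=12\sqrt{nq}\,(2/h)^n\rho/\eta .$$
Put $s_i=i(n+1)h$ for $0\le i\le q$, and $t_0=s_q+nh$. With $e_1,\dots,e_q$ the standard basis, the input on $[0,t_0)$ is
$$u_t=\frac Mh\sum_{i=1}^q e_i\,\mathbf 1\{s_i-h\le t<s_i\}. \tag{3}$$

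For $0\le j\le n$, define $G_j\in\mathbb R^{p\times q}$ through the finite differences
$$G_je_i=\frac1{Mh^j}\sum_{l=0}^j(-1)^{j-l}\binom jl\big(x_{s_i+lh}-x_{s_{i-1}+lh}\big). \tag{4}$$
This matrix approximates the Markov parameter $A_\star^jB_\star$. Let $X=[G_0,\dots,G_{n-1}]$ and $X^+=[G_1,\dots,G_n]$, and form the ridge estimates
$$V=\eta^2I+XX^\top,\qquad \widehat A=X^+X^\top V^{-1},\qquad \widetilde B=G_0,\qquad Z=\eta V^{-1/2}. \tag{5}$$
The matrix $Z$ is small in the explored directions. In the other directions, $\widehat A$ can be entirely wrong.

We therefore modify certainty equivalence in two ways. We penalize the unexplored directions, and we add a weak fictitious actuator to every state. Specifically, let $P\succ0$ solve
$$\widehat A^\top P+P\widehat A-P(\widetilde B\widetilde B^\top+\epsilon I)P+I+\epsilon^{-1}Z^2=0,\qquad\text{and set}\quad K_0=-\widetilde B^\top P . \tag{6}$$

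To see why this works, observe that a gain error enters the plant only through $B_\star$. A gain is thus stabilizing if it nearly agrees with the optimal one on the closed-loop response to input impulses. Assumption 1 forces this response to lie almost entirely in the span of the first $\mathcal O(\tau)$ Markov parameters. The gain $K_0$ need not be close to $K_\star$ elsewhere.

After stabilization, the policy uses certainty equivalence with a decaying dither. For $k\ge0$, define
$$\beta_k=d+k+\log(1/\delta),\qquad T_k=2^k\beta_0/\epsilon,\qquad \sigma_k=(\beta_k/T_k)^{1/4}.$$

**Algorithm 1 (Fast-Probing Certainty Equivalent Policy).**

1. Apply (3), and compute $K_0$ from (4)–(6).
2. Apply $u_t=K_0x_t$ for a duration $\epsilon^{-1}\log(3qM)$.
3. For $k=0,1,\dots$, run an episode of length $T_k$:
   - Apply $u_t=K_kx_t+\sigma_k\xi_t$. Here $\xi$ starts at zero and $d\xi_t=-\xi_t\,dt+dW'_t$, for an independent Brownian motion $W'$ in $\mathbb R^q$.
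   - With $y_t=[x_t^\top,u_t^\top]^\top$ and integrals taken over the episode, compute
   $$[A_{k+1},B_{k+1}]=\Big(\int dx_t\,y_t^\top\Big)\Big(\int y_ty_t^\top dt\Big)^{-1}.$$
   - Set $K_{k+1}=K_{A_{k+1},B_{k+1}}$. If this is undefined, keep $K_k$.

## IV. Performance Analysis: Regret Bounds

In this section, $c$ and $\kappa_0$ denote sufficiently large absolute constants. The first result bounds the cost of stabilization.

**Theorem 1.** *For every plant in $\mathcal S(p,q,\kappa,\gamma)$, Step 1 ends before time one. With probability at least $1-\delta$,*
$$J_{t_0}\le(\kappa q)^{c\tau}\big(|x_0|^2+p+\log(1/\delta)\big),$$
*and the resulting gain satisfies*
$$\|K_0\|\le\kappa^c,\qquad \big\|e^{(A_\star+B_\star K_0)t}\big\|\le\kappa^ce^{-t/\kappa^c}\quad\text{for all }t\ge0 .$$

The proof uses the noise only through the bound $\rho$ on the uncontrolled response. It therefore applies equally to adversarial disturbances that respect this bound.

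**Theorem 2.** *For every plant in $\mathcal S(p,q,\kappa,\gamma)$, with probability at least $1-5\delta$, Algorithm 1 satisfies, for all $T\ge0$ simultaneously,*
$$\mathrm{Reg}(T)\le\kappa^c\,q\sqrt{T\Big(d+\log\frac{T+2}\delta\Big)}+(\kappa q)^{c\tau}\Big(|x_0|^2+p+\log\frac1\delta\Big).$$

No dimension appears in an exponent, even when all $p$ modes are unstable. The next theorem shows that the exponent $\tau$ cannot be improved beyond a constant factor.

**Theorem 3.** *Let $\kappa\ge\kappa_0$, $q\ge\kappa^{16}$, $p\ge\tau q$, and $x_0=0$. For every policy, there is a plant in $\mathcal S(p,q,\kappa,\gamma)$ on which, with probability at least $3/4$,*
$$\mathrm{Reg}(T)\ge q^{\tau/200}\qquad\text{for all }T\in\big[\tau^2\log q,\ q^{\tau/200}\big].$$
*This remains true if $B_\star$ and $C=I$ are known to the policy.*

To combine the two bounds, take $x_0=0$. Let $\Gamma(d,\kappa,\gamma)$ be the infimum of the numbers $\Gamma$ with the following property. For each splitting $p+q=d$, some policy achieves
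$$\mathbb P\Big(\mathrm{Reg}(T)\le\Gamma\sqrt{(T+2)\log(T+2)}\ \text{ for all }T\Big)\ge\tfrac12$$
on every plant in $\mathcal S(p,q,\kappa,\gamma)$.

**Corollary 1.** *If $\kappa\ge\kappa_0$ and $d\ge\kappa^{20}$, then*
$$d^{\,\tau/500}\le\Gamma(d,\kappa,\gamma)\le d^{\,c\tau}.$$

Thus the optimal dependence on the dimension is polynomial, with degree proportional to the settling time. Taking $\gamma=1/\kappa$ and $d=\lceil\kappa^{20}\rceil$ shows that no bound polynomial in $(d,\kappa,1/\gamma)$ jointly is possible.

Two further lower bounds complete the picture. They adapt the discrete-time arguments of [5] and [4], respectively.

**Proposition 1.** *Let $x_0=0$.*

*(a) Let $p=q\ge24$. Suppose that a policy holds its input constant on each interval $[j\Delta,(j+1)\Delta)$, and that $T=\lfloor q/2\rfloor\Delta\ge12$. On some plant in $\mathcal S(p,q,\kappa,\gamma)$, we have $\mathrm{Reg}(T)\ge e^{T/2}-16qT$ with probability at least $3/4$.*

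*(b) Let $q\le p$ and $pq\ge100$, and let $T$ be sufficiently large in terms of $p$. For every policy, on some plant in $\mathcal S(p,q,\kappa,\gamma)$, we have $\mathrm{Reg}(T)\ge c^{-1}q\sqrt{pT}$ with probability at least $1/2$.*

By (a), a sample-and-hold policy needs $\Delta=\mathcal O(q^{-1}\log q)$ to have polynomial regret. By (b), the first term of Theorem 2 has the optimal dependence on $p,q,T$ for $q\le p$, up to the logarithm.

## V. Concluding Remarks and Future Work

In continuous time, the absence of a stabilizer costs $d^{\Theta(\tau)}$. For a fixed settling time, the exponential cost familiar from discrete time is caused by the fixed sampling period.

Our absolute constants are large and have not been optimized. The policy also relies on known values of $\kappa,\gamma$ and on exact state samples at a high rate. Open problems include finding the sharp constant in the exponent, adapting to unknown $\kappa,\gamma$, and treating noisy partial observations.

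## Outline of the Appendices

Appendices A–D prove the results of Section IV in order. Appendix E contains the auxiliary lemmas and their proofs.

We write $\|f\|_2$ for the $L^2$ norm in time. The notation $a\lesssim b$ means $a\le\kappa^{c'}b$ for an absolute constant $c'$ *that does not depend on $c_0$*. Since $\kappa\ge1/\gamma\ge8$, it absorbs numerical factors and powers of $1/\gamma$. Only finitely many such constants occur, and $c_0$ is chosen after them. Hence a quantity $\lesssim\epsilon^{1/4}$ can be made smaller than any fixed negative power of $\kappa$.

For $\mu\ge1$, call $D$ *$\mu$-stable* if $\|D\|\le\mu$ and $\int_0^\infty|e^{Dt}x|^2dt\le\mu|x|^2$ for all $x$. Call it *well stable* if this holds with $\mu\lesssim1$.

We use four standard facts. Each of the first three holds with probability at least $1-e^{-\beta}$.

- **(F1)** A centered Gaussian vector $\zeta$ in a separable Hilbert space, with covariance $\Sigma$, satisfies $\|\zeta\|^2\le2\operatorname{tr}\Sigma+4\beta\|\Sigma\|$.
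- **(F2)** For fixed $s>0$, a continuous local martingale $\mathcal M$ with $\mathcal M_0=0$ satisfies $\mathcal M_t\le\frac s2\langle\mathcal M\rangle_t+\beta/s$ for all $t$.
- **(F3)** We have $\sup_{t\le1}|W_t|^2\le2p+4\beta$. This is Doob's inequality for $e^{|W_t|^2/4}$.
- **(F4)** Probability measures $\mathbb P,\mathbb Q$ and any event $\mathcal A$ satisfy $\mathbb P(\mathcal A)\log(1/\mathbb Q(\mathcal A))\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2$.

## Appendix A. Proof of Theorem 1

**Step 1: The experiment.** On $[0,t_0]$, write $x=\bar x+\zeta$. Here $\bar x$ is the response to the input from the zero state, and $\zeta$ is the response to $x_0$ and the noise. Note that $t_0\le\epsilon/(q+1)$. By (F3) and Gronwall's inequality, $\sup_{t\le t_0}|\zeta_t|\le\rho$ with probability at least $1-\delta$. The rest of the proof is deterministic on this event.

Since $\int|u_t|\,dt=qM$, we have $|\bar x_t|\le2qM$ and $|x_t|\le3qM$. Therefore $J_{t_0}\le10q^2M^2/h$. The definitions and $\tau\le\kappa^2$ give
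$$10q^2M^2/h\le(\kappa q)^{c\tau}\big(|x_0|^2+p+\log(1/\delta)\big), \tag{7}$$
which is the claimed cost bound.

Define $\widetilde A=(e^{A_\star h}-I)/h$, so that $\|\widetilde A-A_\star\|\le h$. Let $\bar B$ have the columns
$$\frac{\bar x_{s_i}-\bar x_{s_{i-1}}}M=B_\star e_i+\frac1M\int_{s_{i-1}}^{s_i}A_\star\bar x_t\,dt .$$
Then $\|\bar B-B_\star\|\le2q^{3/2}(n+1)h\le\epsilon$.

The input vanishes on each interval $[s_i,s_i+nh)$. Hence replacing $x$ by $\bar x$ in (4) gives exactly $\widetilde A^j\bar B$, and
$$\|G_j-\widetilde A^j\bar B\|\le2\sqrt q\,(2/h)^j\rho/M .$$
Using this also for $j=0$, we obtain
$$\|\widetilde A-A_\star\|\le\epsilon,\qquad\|\widetilde B-B_\star\|\le2\epsilon,\qquad\|G_j-\widetilde A^j\widetilde B\|\le\frac\eta{3\sqrt n}\quad(0\le j\le n). \tag{8}$$
In particular, $\|\widetilde A\|,\|\widetilde B\|\le2$. We first show that $K_0$ stabilizes the nearby pair $(\widetilde A,\widetilde B)$.

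By (8), $\|X^+-\widetilde AX\|\le\eta$. Moreover,
$$(\widehat A-\widetilde A)V^{1/2}=-\eta^2\widetilde AV^{-1/2}+(X^+-\widetilde AX)X^\top V^{-1/2},$$
which has norm at most $3\eta$. Since $\|Z\|\le1$ and $\|ZX\|\le\eta$, it follows that
$$|(\widehat A-\widetilde A)x|\le3|Zx|\ \text{ for all }x,\qquad\|\widehat A\|\le5,\qquad\|Z\widetilde A^j\widetilde B\|\le2\eta\ \text{ for }j<n. \tag{9}$$

**Step 2: Optimal impulse responses stay in the explored directions.** Let $H=4c_0\tau$. Then $n\ge7H$ and $e^{-\gamma H/4}=\epsilon$. For $t\le H$, the exponential series and (9) give
$$\|Ze^{\widetilde At}\widetilde B\|\le2\eta e^H+2\sum_{j\ge n}\frac{(2H)^j}{j!}\le2e^{H-n}+2e^{2eH-n}\le4e^{-H}. \tag{10}$$
By Assumption 1, (8), and Gronwall's inequality,
$$\big\|e^{(\widetilde A+\widetilde BK_\circ)t}\big\|\le\kappa e^{-(\gamma-3\epsilon\kappa^2)t}\le\kappa e^{-\gamma t/2}. \tag{11}$$

Put $N(t)=e^{(\widetilde A+\widetilde BK_\circ)t}\widetilde B$. Variation of constants gives
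$$N(t)=e^{\widetilde At}\widetilde B+\int_0^te^{\widetilde A(t-s)}\widetilde BK_\circ N(s)\,ds .$$
Thus (10) and (11) imply $\|ZN(t)\|\lesssim e^{-H}$ for $t\le H$. Using (11) alone for $t>H$, we conclude that
$$\|ZN(t)\|\lesssim\epsilon\,e^{-\gamma t/4}\qquad\text{for all }t\ge0. \tag{12}$$

Let $\widetilde P,\widetilde K$ be the Riccati matrix and the optimal gain of $(\widetilde A,\widetilde B)$, and let $\widetilde D=\widetilde A+\widetilde B\widetilde K$. By (11) and Lemma 2, $\|\widetilde P\|,\|\widetilde K\|\lesssim1$ and $\widetilde D$ is well stable.

Fix a unit vector $b\in\mathbb R^q$, and put $\widetilde x(t)=e^{\widetilde Dt}\widetilde Bb$. Then
$$\widetilde x(t)=N(t)b+\int_0^tN(t-s)(\widetilde K-K_\circ)\widetilde x(s)\,ds .$$
Young's convolution inequality and (12) yield
$$\|Z\widetilde x\|_2\lesssim\epsilon. \tag{13}$$

**Step 3: The gain is bounded independently of $\epsilon$.** Equation (6) is the Riccati equation of the following problem on $[0,\infty)$:
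$$\text{minimize }\ \|y\|_2^2+\|u\|_2^2+\epsilon^{-1}\|Zy\|_2^2+\epsilon^{-1}\|w\|_2^2,\qquad\dot y=\widehat Ay+\widetilde Bu+w .$$
This problem is controllable and has a positive definite state cost. So $P$ exists, and the optimal trajectories decay exponentially.

Take $y(0)=\widetilde Bb$, and let $\mathcal V$ be the optimal value. Put $\widetilde{\mathcal V}=b^\top\widetilde B^\top\widetilde P\widetilde Bb\lesssim1$. The choice $y=\widetilde x$, $u=\widetilde K\widetilde x$, $w=(\widetilde A-\widehat A)\widetilde x$ is feasible. Therefore (9) and (13) give
$$\mathcal V-\widetilde{\mathcal V}\le10\epsilon^{-1}\|Z\widetilde x\|_2^2\lesssim\epsilon. \tag{14}$$

Now let $y$ be the optimal trajectory and let $\psi=Py$. The optimal inputs are $u=K_0y$ and $w=-\epsilon\psi$. Define
$$\mathcal R=\epsilon^{-2}\|Zy\|_2^2+\|\psi\|_2^2,\qquad g=(\widehat A-\widetilde A)y-\epsilon\psi .$$
Then $\mathcal V=\|y\|_2^2+\|u\|_2^2+\epsilon\mathcal R$, so $\|y\|_2\lesssim1$. Also $\dot y=\widetilde Ay+\widetilde Bu+g$, and $\|g\|_2\le4\epsilon\sqrt{\mathcal R}$ by (9).

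Integrate the derivative of $y^\top\widetilde Py$ and use (2) to get
$$\|y\|_2^2+\|u\|_2^2=\widetilde{\mathcal V}+\|(K_0-\widetilde K)y\|_2^2+2\int_0^\infty y^\top\widetilde Pg\,dt .$$
Together with (14), this shows that
$$\|(K_0-\widetilde K)y\|_2^2+\epsilon\mathcal R\lesssim\epsilon\big(1+\sqrt{\mathcal R}\big).$$
Consequently,
$$\mathcal R\lesssim1,\qquad\|g\|_2\lesssim\epsilon,\qquad\|(K_0-\widetilde K)y\|_2\lesssim\sqrt\epsilon. \tag{15}$$

By (6), $\dot\psi=-\widehat A^\top\psi-y-\epsilon^{-1}Z^2y$. Hence $\|\dot\psi\|_2\le6\sqrt{\mathcal R}+\|y\|_2\lesssim1$, and
$$|K_0^\top b|^2=|\psi(0)|^2\le2\|\psi\|_2\|\dot\psi\|_2\lesssim1 .$$
Since $b$ is arbitrary, $\|K_0\|\lesssim1$.

**Step 4: The gain is stabilizing.** The difference $y-\widetilde x$ starts at zero and satisfies
$$\tfrac d{dt}(y-\widetilde x)=\widetilde D(y-\widetilde x)+\widetilde B(K_0-\widetilde K)y+g .$$
By Lemma 1 and (15), $\|y-\widetilde x\|_2\lesssim\sqrt\epsilon$. Thus $f=(K_0-\widetilde K)\widetilde x$ satisfies $\|f\|_2\lesssim\sqrt\epsilon$. Lemma 1 also gives $\int|f|^{2/3}dt\lesssim1$. By Hölder's inequality,
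$$\int_0^\infty|f|\,dt\le\|f\|_2^{1/2}\Big(\int_0^\infty|f|^{2/3}dt\Big)^{3/4}\lesssim\epsilon^{1/4}.$$

This holds for every real unit vector $b$. Splitting complex vectors into real and imaginary parts, we see that the Fourier transform of the causal kernel $(K_0-\widetilde K)e^{\widetilde Dt}\widetilde B$ has norm $\lesssim\epsilon^{1/4}$ at every frequency. By Plancherel's theorem, the associated convolution operator $\mathcal T$ has norm at most $1/2$ on every space $L^2[0,T]$.

Let $\dot z=(\widetilde A+\widetilde BK_0)z$ and $v=(K_0-\widetilde K)z$. Then
$$\dot z=\widetilde Dz+\widetilde Bv,\qquad v=(K_0-\widetilde K)e^{\widetilde Dt}z(0)+\mathcal Tv .$$
The second equation gives $\|v\|_2\lesssim|z(0)|$ on every finite interval, and the first then gives $\|z\|_2\lesssim|z(0)|$. So $\widetilde A+\widetilde BK_0$ is well stable.

By (8), this matrix differs from $A_\star+B_\star K_0$ by a matrix of norm $\lesssim\epsilon$. Lemma 1 shows that $A_\star+B_\star K_0$ is well stable and gives the stated decay. ∎

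## Appendix B. Proof of Theorem 2

Let $\chi_t=u_t-K_\star x_t$. Itô's formula and (2), applied to $x$ and to $x^\star$, give
$$\mathrm{Reg}(T)=\int_0^T|\chi_t|^2dt+x_T^{\star\top}P_\star x_T^\star-x_T^\top P_\star x_T+2\int_0^T(x_t-x_t^\star)^\top P_\star C\,dW_t. \tag{16}$$
By Lemma 2, $\|P_\star\|\lesssim1$ and $D_\star$ is $\mu_\star$-stable for some $\mu_\star\lesssim1$. Since $\frac d{dt}(x-x^\star)=D_\star(x-x^\star)+B_\star\chi$, the quadratic variation of the last term is $\lesssim\int_0^T|\chi_t|^2dt$.

We next bound $x^\star$. At each integer $m\ge0$, use Lemma 3(a) with $\beta=\log(4(m+1)^2/\delta)$. On $[m,m+1]$, integrate the stochastic convolution by parts and use (F3) with the same $\beta$. These events fail with total probability at most $\delta$. Together with (F2), this shows that with probability at least $1-2\delta$, for all $T$,
$$\mathrm{Reg}(T)\lesssim\int_0^T|\chi_t|^2dt+|x_0|^2+p+\log\frac{T+2}\delta. \tag{17}$$

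**Steps 1 and 2 of the algorithm.** Work on the event of Appendix A. Step 1 contributes $\lesssim J_{t_0}$ to the integral in (17), and it ends with $|x_{t_0}|\le3qM$.

Apply Lemma 3(a) to Step 2, conditionally on the past, with $L=K_0-K_\star$ and $\beta=\beta_0$. Except with probability $\delta$, this step contributes
$$\lesssim q\big(q^2M^2+\epsilon^{-1}\log(3qM)+\beta_0\big),$$
and its final state satisfies $|x|^2\lesssim\beta_0$. The latter bound uses Lemma 1 and the duration of the step. In particular, $|x|^2\le T_0$. By (7), both contributions are covered by the second term of the theorem.

**The episodes.** We show by induction that episode $k$ starts with $|x|^2\le T_k$ and that, for $k\ge1$,
$$\|K_k-K_\star\|\le1/(4\mu_\star).$$
During episode $k$, the vector $z=[x^\top,\xi^\top]^\top$ has noise matrix $\operatorname{diag}(C,I)$ and drift matrix
$$F_k=\begin{bmatrix}A_\star+B_\star K_k&\sigma_kB_\star\\0&-I\end{bmatrix}.$$
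By Appendix A for $k=0$, and by Lemma 1 for $k\ge1$, this matrix is well stable and $\|K_k\|\lesssim1$. The constants do not depend on $k$. Also $d\le\beta_k\le\epsilon T_k$.

Apply Lemma 3 conditionally on the past, with $\beta=\beta_k$ and $L=[K_k-K_\star,\ \sigma_kI]$. The total failure probability over all episodes is at most $\sum_k4e^{-\beta_k}\le\delta$. The lemma gives the required bound on the next initial state.

The regressors of the algorithm are $y=\Psi z$, where
$$\Psi=\begin{bmatrix}I&0\\K_k&\sigma_kI\end{bmatrix},\qquad\|\Psi^{-1}\|\lesssim1/\sigma_k .$$
So $[A_{k+1},B_{k+1}]\Psi$ consists of the first $p$ rows of the least-squares estimate of $F_k$. Lemma 3(b) gives
$$\big\|[A_{k+1},B_{k+1}]-[A_\star,B_\star]\big\|\lesssim\sigma_k^{-1}\sqrt{\beta_k/T_k}=\sigma_k\le\epsilon^{1/4}.$$
By Lemma 2, $\|K_{k+1}-K_\star\|\lesssim\sigma_k$. This closes the induction.

Finally, $\chi=Lz$ and $L$ has $q$ rows. By Lemma 3(a), episode $0$ contributes $\lesssim qT_0$, which is covered by the second term of the theorem. Episode $k\ge1$ contributes
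$$\lesssim q\sigma_{k-1}^2T_k=2q\sqrt{\beta_{k-1}T_{k-1}} .$$
If this episode starts by time $T$, then $2^{k-1}\le T_{k-1}\le T$. Summing the geometric series and substituting in (17) proves the bound. The failure probabilities add up to at most $5\delta$. ∎

## Appendix C. Proofs of Theorem 3 and Corollary 1

We take $\kappa_0$ large enough for the numerical inequalities below. Recall that $\tau\ge8\log\kappa$ and $q\ge\kappa^{16}\ge\tau^8$. Set
$$k=\lfloor\tau/72\rfloor\ge8,\qquad\lambda=\frac{\gamma^{1/2}}{10k^{1/4}},\qquad T=\frac{k\log q}\gamma,\qquad E=q^{k/2}.$$
For an orthogonal $q\times q$ matrix $O$, consider the plant with blocks $v^1,\dots,v^k,z\in\mathbb R^q$ given by
$$dv^j=\tfrac12(v^{j-1}-v^j)\,dt+dW^j,\qquad dz=(\gamma z+\lambda Ov^k)\,dt+dW^z, \tag{18}$$
where $v^0=u$.

Any remaining coordinates follow $dx=-x\,dt+dW$. They contribute equally to $J$ and $J^\star$, and they can be included in the seed of the policy. We may therefore assume $p=(k+1)q$.

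**Step 1: The plants belong to the class.** The block diagonal and block subdiagonal parts of $A_\star$ each have norm at most $1/2$. Also $\|B_\star\|=1/2$ and $C=I$.

To construct $K_\circ$, remove the noise and define
$$w=z+O\sum_{j=1}^k\alpha_jv^j,\qquad\alpha_j=2\lambda(1+2\gamma)^{-(k-j+1)} .$$
Then $\sum_j\alpha_j^2\le\lambda^2/\gamma\le1$, and substitution gives $\dot w=\gamma w+\lambda(1+2\gamma)^{-k}Ou$. The feedback
$$u=-3\gamma\lambda^{-1}(1+2\gamma)^kO^\top w$$
has norm at most $5\gamma\lambda^{-1}e^{2\gamma k}$, and it yields $\dot w=-2\gamma w$.

The transition matrix of the chain $v=(v^1,\dots,v^k)$ has norm at most
$$e^{-t/2}\sum_{j<k}\frac{(t/2)^j}{j!}\le(1-4\gamma)^{-k}e^{-2\gamma t}\le e^{6\gamma k}e^{-2\gamma t}.$$
From any initial state of unit norm, we thus have $|w_t|\le\sqrt2\,e^{-2\gamma t}$ and
$$|v_t|\le e^{6\gamma k}e^{-2\gamma t}\big(1+\tfrac52\gamma t\lambda^{-1}e^{2\gamma k}\big)\le2\lambda^{-1}e^{8\gamma k}e^{-\gamma t}.$$
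Hence $|x_t|\le|w_t|+2|v_t|\le6\lambda^{-1}e^{8\gamma k}e^{-\gamma t}$. Assumption 1 follows, because
$$6\lambda^{-1}e^{8\gamma k}=60\gamma^{-3/4}(\gamma k)^{1/4}e^{8\gamma k}\le60\kappa^{3/4}e^{9\gamma k}\le60\kappa^{7/8}\le\kappa .$$

**Step 2: Limited energy explores few directions.** Fix a policy, and let $\nu=\min(T,\inf\{t:J_t\ge E\})$. Let $\bar v^j$ be the noiseless response of the chain to the input $u_t\mathbf 1\{t<\nu\}$, whose energy is at most $E$.

Each filter has impulse response $\frac12e^{-t/2}$, whose $L^1$ and $L^2$ norms are at most one. Thus $|\bar v^j_t|\le\sqrt E$ for $j\ge1$. The derivative of $\bar v^k$ of order $k-1$ is a convex combination of the vectors $\pm\bar v^1,\dots,\pm\bar v^k$, so it obeys the same bound.

Split $[0,T]$ into $\lceil T\sqrt q\rceil$ intervals of length at most $q^{-1/2}$. Apply Taylor's theorem of degree $k-2$ on each of them. The whole curve $\bar v^k$ then lies within distance
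$$\sqrt E\,q^{-(k-1)/2}=q^{1/2-k/4}$$
of a subspace of dimension at most $m=k\lceil T\sqrt q\rceil$.

That subspace depends on the future, so we replace it by one chosen online. Given $f_1,\dots,f_{j-1}$, let $\theta_j$ be the first time at which $\bar v^k$ has distance one from their span. Let $f_j$ be the component of $\bar v^k_{\theta_j}$ orthogonal to that span.

Suppose that $\ell$ vectors are selected by time $T$. They are orthonormal, so $\ell\le q$. By Gram–Schmidt, the singular values of the matrix $[\bar v^k_{\theta_1},\dots,\bar v^k_{\theta_\ell}]$ have product one. All of them are at most $\sqrt{qE}\le q^{k/2}$. All but the largest $m$ are at most $q^{1-k/4}\le q^{-k/8}$. If $\ell>m$, it follows that
$$1\le q^{km/2-k(\ell-m)/8}.$$
In every case, therefore,
$$\ell\le5m\le10\tau^3\sqrt q\log q\le10q^{7/8}\log q\le\lfloor q/2\rfloor .$$
The projection $\Pi_t=\sum_{\theta_j\le t}f_jf_j^\top$ satisfies $|(I-\Pi_t)\bar v^k_t|\le1$ on $[0,T]$.

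**Step 3: The cost is large.** Before time $\nu$, the difference $v^k-\bar v^k$ equals the response of the chain to the noise. Each coordinate of that response has variance at most
$$\sum_{j<k}\int_0^\infty\frac{e^{-s}(s/2)^{2j}}{(j!)^2}\,ds=\sum_{j<k}\binom{2j}j4^{-j}\le\sum_{j<k}(j+1)^{-1/2}\le2\sqrt k .$$
Consequently,
$$\mathbb E\int_0^\nu|(I-\Pi_t)v_t^k|^2dt\le2T\big(1+2q\sqrt k\big)\le6qT\sqrt k .$$

Apply Lemma 4 with $a=\gamma$. Since $e^{\gamma T}=E^2$ and $2T\le E$, the quantity $\Xi$ in that lemma is at least $e^{\gamma T}$. For Haar-distributed $O$, we obtain
$$\mathbb P(J_T<E)\le\frac{12\lambda^2qT\sqrt k+3}{q\gamma T}=\frac{12}{100}+\frac3{q\gamma T}\le\frac18 .$$
The same bound therefore holds for some fixed $O$.

For this plant, Assumption 1 gives $\|P_\star\|\le(1+\kappa^2)\kappa^2/(2\gamma)\le\kappa^5$. Put $T'=q^{\tau/200}$. Since $\mathbb EJ^\star_{T'}\le T'\operatorname{tr}P_\star$, Markov's inequality gives
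$$J^\star_{T'}\le8p\kappa^5T'\le q^2T'$$
with probability at least $7/8$.

Both costs are nondecreasing in time. So, with probability at least $3/4$, for all $t\in[T,T']$,
$$\mathrm{Reg}(t)\ge q^{\tau/144-1/2}-q^{2+\tau/200}\ge q^{\tau/200}.$$
Since $T\le\tau^2\log q$, Theorem 3 follows. ∎

**Proof of Corollary 1.** The upper bound is Theorem 2 with $\delta=1/10$. For the lower bound, take $q=\lfloor d/\kappa^3\rfloor$ and $p=d-q$. Then $q\ge\max(\kappa^{16},\sqrt d)$ and $p\ge\tau q$. Theorem 3 at time $\tau^2\log q$ gives $\Gamma\ge q^{\tau/200-1}\ge d^{\tau/500}$. ∎

## Appendix D. Proof of Proposition 1

**(a)** Take $A_\star=I/2$, $C=I$, and $B_\star=O$ orthogonal. Assumption 1 holds with $K_\circ=-O^\top$.

Before time $T$, the input takes at most $\lfloor q/2\rfloor$ values. Let $\Pi_t$ project onto the span of the values used up to time $t$, so that $(I-\Pi_t)u_t=0$. Apply Lemma 4 with $a=1/2$ and $E=e^{T/2}$. Since $\Xi=e^{T/2-2}/T\ge e$, some $O$ satisfies $\mathbb P(J_T<E)\le3/q\le1/8$.

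Also $P_\star\preceq2I$, so $J_T^\star\le16qT$ with probability at least $7/8$. This proves (a).

**(b)** Take $A_\star=-I$, $C=I$, and $r^2=\frac1{10}\sqrt{p/T}$.

For an absolute constant $c_1\ge1$, at least half of all $p\times q$ sign matrices have norm at most $c_1\sqrt p$ [17, Section 4.4]. By Hoeffding's inequality, a Hamming ball of radius $pq/4$ contains at most a fraction $e^{-pq/8}$ of all sign matrices. Greedy packing and rescaling thus give a family $\mathcal B$ with
$$|\mathcal B|\ge\tfrac12e^{pq/8},\qquad\|B\|\le r,\qquad\|B-B'\|_F\ge r\sqrt q/c_1\quad(B\ne B').$$
These plants satisfy Assumption 1 with $K_\circ=0$. Their optimal gains are
$$K_B=-B^\top\big(I+(I+BB^\top)^{1/2}\big)^{-1}.$$
Hence $\|K_B\|\le r/2$ and $\|K_B+B^\top/2\|\le r^3$. For large $T$, it follows that $\|K_B-K_{B'}\|_F\ge r\sqrt q/(3c_1)$.

Let $c_2=1/(200c_1^2)$, and take all time norms over $[0,T]$. The separation of the gains makes the events
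$$\mathcal A_B=\Big\{\|u-K_Bx\|_2^2\le c_2qr^2T,\quad\tfrac T4I\preceq\int_0^Tx_tx_t^\top dt\preceq TI\Big\}$$
pairwise disjoint. On each of them, $\|u\|_2^2<qr^2T$. So their probabilities do not change if we switch the input off when its energy reaches $qr^2T$.

For this modified policy, Girsanov's theorem gives $\mathrm{KL}(\mathbb P_B\|\mathbb P_0)\le qr^4T/2=pq/200$, where $\mathbb P_0$ corresponds to $B=0$. Some $B\in\mathcal B$ has $\mathbb P_0(\mathcal A_B)\le2e^{-pq/8}$. By (F4), $\mathbb P_B(\mathcal A_B)\le1/8$.

Return to the original policy on this plant, and put $y=x-x^\star$ and $\chi=u-K_Bx$. The matrix $D_\star$ is symmetric and $D_\star\preceq-I$, so
$$\|y\|_2^2+|y_T|^2\le r^2\|\chi\|_2^2 .$$
Moreover, $\|P_\star\|\le1/2$ and $\mathbb E|x_T^\star|^2\le p/2$. By (16), (F2), and Markov's inequality, with probability at least $7/8$,
$$\mathrm{Reg}(T)\ge(1-r^2)\|\chi\|_2^2-8p-3 .$$

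On this event and for large $T$, the inequality $\mathrm{Reg}(T)<c_2qr^2T/4$ forces $\|\chi\|_2^2\le c_2qr^2T$ and $\|y\|_2^2\le pq$. In addition, $T^{-1}\int_0^Tx_t^\star x_t^{\star\top}dt\to I/2$ in probability, uniformly over $\mathcal B$, by Chebyshev's inequality. So $\mathcal A_B$ then occurs, outside an event of vanishing probability. For large $T$, we conclude that
$$\mathbb P_B\big(\mathrm{Reg}(T)<c_2qr^2T/4\big)\le\tfrac14+o(1)\le\tfrac12 .$$
Since $qr^2T=q\sqrt{pT}/10$, this proves (b). ∎

## Appendix E. Auxiliary Results

Lemmas 1–3 are standard estimates, proved here in the dimension-free form used above. Lemma 4 shows that a policy exploring at most half of the directions cannot contain an unstable block.

**Lemma 1.** *If $D$ is $\mu$-stable, then $\|e^{Dt}\|\le2\mu e^{-t/(2\mu)}$. If $\|D'-D\|\le1/(4\mu)$, then $D'$ is $2\mu$-stable.*

*Proof.* The matrix $Y=\int_0^\infty e^{D^\top t}e^{Dt}dt$ satisfies $D^\top Y+YD=-I$ and $(2\mu)^{-1}I\preceq Y\preceq\mu I$. Along $\dot x=Dx$, the function $x^\top Yx$ decays at rate at least $1/\mu$. Along $\dot x=D'x$, its derivative is at most $-|x|^2/2$. Integration gives both claims. ∎

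**Lemma 2.** *Suppose that $\|A\|,\|B\|,\|K\|\lesssim1$ and that $A+BK$ is well stable. Then $\|P_{A,B}\|,\|K_{A,B}\|\lesssim1$, and $A+BK_{A,B}$ is well stable.*

*Moreover, there is $r_0>0$ with $1/r_0\lesssim1$ such that the following holds. If $\|A'-A\|,\|B'-B\|\le r\le r_0$, then $(A',B')$ is stabilizable and $\|K_{A',B'}-K_{A,B}\|\lesssim r$.*

*Proof.* The optimal cost is at most the cost of $K$, and at least the state energy under the optimal feedback. This gives the first claims. By Lemma 1, they also hold for $(A',B')$ when $r_0$ is small enough.

Write $P=P_{A,B}$ and $L=K_{A,B}$. For some $\theta\lesssim r$, the Riccati equation gives
$$(A'+B'L)^\top P+P(A'+B'L)\preceq-(1-\theta)(I+L^\top L).$$
Choose $r_0$ so that $\theta\le1/2$. Integration along trajectories yields $P_{A',B'}\preceq P/(1-\theta)$. Exchanging the two pairs gives $\|P_{A',B'}-P\|\lesssim r$, and the bound on the gains follows. ∎

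**Lemma 3.** *Let $dz=Fz\,dt+\Lambda\,dW$ in $\mathbb R^m$. Suppose that $z_0$ is deterministic, $F$ is well stable, and $\kappa^{-1}I\preceq\Lambda\Lambda^\top\preceq I$.*

*(a) For a fixed matrix $L$, each of the following holds with probability at least $1-e^{-\beta}$:*
$$\int_0^T|Lz_t|^2dt\lesssim\|L\|_F^2\big(|z_0|^2+T+\beta\big),\qquad|z_T|^2\lesssim|e^{FT}z_0|^2+m+\beta .$$

*(b) Suppose that $m\le\beta\le\epsilon T$ and $|z_0|^2\le T$. Let $U=\int_0^Tz_tz_t^\top dt$ and $\widehat F=\big(\int_0^Tdz_t\,z_t^\top\big)U^{-1}$. With probability at least $1-3e^{-\beta}$, we have $|z_T|^2\le T$ and $\|\widehat F-F\|^2\lesssim\beta/T$.*

*Proof.* The process $L(z_t-e^{Ft}z_0)$ is a centered Gaussian vector in $L^2[0,T]$. By Lemma 1 and Young's inequality, its covariance has trace $\lesssim\|L\|_F^2T$ and norm $\lesssim\|L\|^2$. The covariance of $z_T$ has norm $\lesssim1$. So (F1) proves (a).

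For (b), Lemma 1 gives $|e^{FT}z_0|\lesssim1$. Thus $|z_T|^2\lesssim\beta\le\epsilon T$, and in particular $|z_T|^2\le T$.

Take a $1/4$-net of the unit sphere with at most $9^m$ points. Apply (a) with $L=v^\top$ and level $4\beta$ at each point $v$ of the net. This gives $\|U\|\lesssim T$, except with probability $e^{-\beta}$.

Let $S=\int_0^T\Lambda\,dW_t\,z_t^\top$. Apply (F2) to $v^\top Sv'$ for all pairs in the net, with $s=\sqrt{\beta/T}$ and level $6\beta$. This gives $\|S\|\lesssim\sqrt{\beta T}$, except with a further probability $e^{-\beta}$.

By Itô's formula,
$$z_Tz_T^\top=z_0z_0^\top+FU+UF^\top+S+S^\top+T\Lambda\Lambda^\top .$$
Evaluate this at a unit eigenvector for the least eigenvalue of $U$ to get
$$T/\kappa\le|z_T|^2+2\|F\|\lambda_{\min}(U)+2\|S\| .$$
The first and last terms on the right are $\lesssim\sqrt\epsilon\,T$. Hence $T\lesssim\lambda_{\min}(U)$, and the identity $\widehat F-F=SU^{-1}$ completes the proof. ∎

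**Lemma 4.** *Consider plants with $\|A_\star\|,\|B_\star\|\le1$, $C=I$, and $x_0=0$, indexed by an orthogonal $q\times q$ matrix $O$. Suppose that $O$ appears only in one block,*
$$dz=(az+\lambda Ov)\,dt+dW^z,\qquad a>0,$$
*where $v$ is the input or another block of the state.*

*Fix a policy, $T\ge2$, and $E>0$ such that $\Xi=e^{2a(T-2)}/(TE)>1$. Let $\nu=\min(T,\inf\{t:J_t\ge E\})$. Suppose that a non-anticipating rule, using only the seed and the state path, selects at most $\lfloor q/2\rfloor$ orthonormal vectors $f_j$ at times $\theta_j$. Put $\Pi_t=\sum_{\theta_j\le t}f_jf_j^\top$. If $O$ is Haar distributed, then*
$$\mathbb P(J_T<E)\le\frac{2\lambda^2\,\mathbb E\int_0^\nu|(I-\Pi_t)v_t|^2dt+3}{q\log\Xi}.$$

*Proof.* Let $\omega$ be the seed, and define
$$\phi_t=(A_\star x_t+B_\star u_t)\mathbf 1\{t<\nu\},\qquad Y_t=W_t+\int_0^t\phi_s\,ds .$$
We have $Y=x$ up to time $\nu$. So $\nu$, the inputs before $\nu$, and the selections before $\nu$ are non-anticipating functions of $(\omega,Y)$. The event $\{J_T<E\}$ is also determined by $(\omega,Y)$. Moreover, $\int_0^T|\phi_t|^2dt\le2E$ on every path, so Novikov's condition holds.

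Let $\mathbb P_0$ make $O$, $\omega$, and $Y$ independent, with $Y$ a standard Brownian motion. By Girsanov's theorem, the actual joint law $\mathbb P$ has density
$$\exp\Big(\int_0^T\phi_t^\top dY_t-\frac12\int_0^T|\phi_t|^2dt\Big)$$
with respect to $\mathbb P_0$. Define $\phi'$ by replacing $Ov_t$ with $O\Pi_tv_t$ in $\phi$. It also has bounded energy. Let $\mathbb Q$ be the law with the corresponding density. Then
$$\mathrm{KL}(\mathbb P\|\mathbb Q)=\frac{\lambda^2}2\,\mathbb E\int_0^\nu|(I-\Pi_t)v_t|^2dt. \tag{19}$$

Complete the vectors selected before $\nu$ to an orthonormal family $f_1,\dots,f_r$, with $r=\lfloor q/2\rfloor$, by a fixed measurable rule. Put $g_j=Of_j$ and $G=[g_1,\dots,g_r]$. Under $\mathbb P_0$, conditionally on $(\omega,Y)$, the matrix $G$ is a uniformly distributed orthonormal frame. It is therefore independent of $(\omega,Y)$. Hence $Y$ is a $\mathbb P_0$-Brownian motion in the filtration
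$$\mathcal G_t=\sigma(G,\omega,Y_s:s\le t).$$

The drift $\phi'$ is adapted to this filtration, because
$$O\Pi_tv_t=\sum_{\theta_j\le t}g_j\,f_j^\top v_t\qquad(t<\nu).$$
Its stochastic integral is the same random variable in the new filtration as in the original one. Indeed, in both filtrations $g_j$ is known at time $\theta_j$, so it factors out of the integral over $[\theta_j,\nu)$. The remaining integrands depend only on $(\omega,Y)$.

Girsanov's theorem in $(\mathcal G_t)$ now shows that $\overline W=Y-\int\phi'\,dt$ is a $\mathbb Q$-Brownian motion in this filtration. In particular, $\overline W$ is independent of $G$ under $\mathbb Q$.

On $\{J_T<E\}$, we have $\nu=T$ and $\big|\int_0^Tz_t\,dt\big|^2\le TE$. Since $(I-GG^\top)O\Pi_t=0$, solving the equation for $z$ on this event gives
$$(I-GG^\top)\int_0^Tz_t\,dt=(I-GG^\top)\zeta,\qquad\zeta=\int_0^T\frac{e^{a(T-t)}-1}a\,d\overline W^z_t .$$
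Under $\mathbb Q$, the vector $\zeta$ is independent of $G$ and has law $N(0,s^2I)$. The integrand is at least $e^{a(T-2)}$ for $t\le1$, so $s\ge e^{a(T-2)}$.

Conditionally on $G$, the projection $(I-GG^\top)\zeta$ has at least $q/2$ independent $N(0,s^2)$ coordinates. Each is at most $\sqrt{TE}$ in absolute value with probability at most $\sqrt{TE}/s\le\Xi^{-1/2}$. Therefore
$$\mathbb Q(J_T<E)\le\Xi^{-q/4}.$$
Combining this with (19) and (F4) proves the lemma. ∎

## References

[1] M. K. S. Faradonbeh, "Regret analysis of certainty equivalence policies in continuous-time linear-quadratic systems," arXiv:2206.04434, 2022.

[2] M. K. S. Faradonbeh and M. S. S. Faradonbeh, "Reinforcement learning policies in continuous-time linear systems," arXiv:2109.07630, 2021.

[3] Y. Abbasi-Yadkori and C. Szepesvári, "Regret bounds for the adaptive control of linear quadratic systems," *COLT*, 2011.

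[4] M. Simchowitz and D. Foster, "Naive exploration is optimal for online LQR," *ICML*, 2020.

[5] X. Chen and E. Hazan, "Black-box control for linear dynamical systems," *COLT*, 2021; arXiv:2007.06650.

[6] S. Lale, K. Azizzadenesheli, B. Hassibi, and A. Anandkumar, "Reinforcement learning with fast stabilization in linear dynamical systems," *AISTATS*, 2022.

[7] Y. Hu, A. Wierman, and G. Qu, "On the sample complexity of stabilizing LTI systems on a single trajectory," arXiv:2202.07187, 2022.

[8] T. E. Duncan, L. Guo, and B. Pasik-Duncan, "Adaptive continuous-time linear quadratic Gaussian control," *IEEE Transactions on Automatic Control*, 1999.

[9] J. Carruth, M. F. Eggl, C. Fefferman, and C. W. Rowley, "Controlling unknown linear dynamics with almost optimal regret," arXiv:2309.10142, 2023.

[10] R. Sadeghi Hafshejani and M. K. S. Faradonbeh, "A comprehensive analysis of learning-based control policies for stochastic continuous-time systems," arXiv:2612.02657, 2026.

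[11] D. E. Miller, "Near optimal LQR performance for a compact set of plants," *IEEE Transactions on Automatic Control*, 2006. See also L. Luo and D. E. Miller, "Near optimal LQR performance for uncertain first order systems," *MTNS*, 2002.

[12] M. Abeille and A. Lazaric, "Efficient optimistic exploration in linear-quadratic regulators via Lagrangian relaxation," *ICML*, 2020.

[13] A. Tsiamis, I. Ziemann, M. Morari, N. Matni, and G. J. Pappas, "Learning to control linear systems can be hard," *COLT*, 2022.

[14] R. DeVore, G. Petrova, and P. Wojtaszczyk, "Greedy algorithms for reduced bases in Banach spaces," *Constructive Approximation*, 2013.

[15] A. Cohen, A. Hassidim, T. Koren, N. Lazic, Y. Mansour, and K. Talwar, "Online linear quadratic control," *ICML*, 2018.

[16] K. Zhou, J. C. Doyle, and K. Glover, *Robust and Optimal Control*. Prentice Hall, 1996.

[17] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.
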